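# Two Kicks Are Not Always Enough for Rapidly Driven Inertial Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A delta-function kick at each end of a fast protocol saves work in proportion to $\tau/\xi$, the duration divided by the damping rate. This law was derived at fixed damping and within a two-kick ansatz. I find the leading-order optimum over all protocols as $\tau/\xi\to0$, uniformly in $\xi>0$. The setting is Klein-Kramers dynamics with $k$ control parameters multiplying regular potentials of at most quadratic growth, and a final parameter value outside a proper subspace. The optimum is a concave maximization over $k\times k$ matrices. It confirms the two-kick law for $\tau\ll\xi^3$, but at weaker damping the momentum left behind by the kicks matters. If it cannot be cancelled, as for a quadrupole or a single anharmonic control in one dimension, the saved work scales as $\tau^{2/3}$ and is independent of friction. For $\xi^3\ll\tau\ll\xi^{5/3}$, a train of $k+1$ kicks is always asymptotically optimal, while in some systems trains of $k$ kicks save a vanishing fraction of the optimum. The two-thirds law also holds over all protocols for isolated classical and quantum systems with confinement of bounded curvature and orientational controls. Their minimal work is therefore continuous at zero duration.

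---

Protocols that minimize work are singular. Overdamped systems call for jumps in the control parameters, first found in harmonic traps [1] and later in rapidly driven systems generally [2,3]. With inertia, the harmonic optimum also contains a kick at each end [4]. Beyond harmonic traps, the inertial problem has been approached through lower bounds on dissipation [5,6] and expansions about the overdamped limit [7].

Blaber [8] recently extended kicks to general potentials. He optimized the $\delta$-STEP, which consists of two kicks with constant control between them, and found that it saves work $\tau\langle|\Delta F|^2\rangle/4\xi$ relative to a sudden switch. Here $\Delta F$ is the change in force and the mass is one. This leaves open whether another protocol does better. It also leaves open what happens at weak damping, where inertia matters most and the predicted kicks diverge. With no damping at all, Schmiedl *et al.* [9] showed that a harmonic trap can save a finite amount of work in arbitrarily short time. They conjectured that the minimal work is quite generally discontinuous at zero duration.

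Here I determine the short-time optimum over all protocols, from the overdamped regime to arbitrarily weak damping. The additional ingredient is a drift quadratic in the kicks, the same one that produces Kapitza's effective potential [10]. In control theory it is known to prevent small controls from reaching certain states in a short time [11–14]. I compute its cost in work when the controls are arbitrarily large. That cost can change both the scaling of the saved work and the number of kicks required. Proofs are in the Supplemental Material (SM).

*Klein-Kramers dynamics with affine control*—Set the mass and Boltzmann's constant to one. The potential is $V_0(r)-\lambda(t)\cdot g(r)$, with $\lambda\in\mathbb R^k$, and

$$
dr=p\,dt,\qquad dp=[-\nabla V_0+G\lambda-\xi p]\,dt+\sqrt{2\xi T}\,dB. \tag{1}
$$

The columns of $G(r)$ are the control forces $G_\alpha=\nabla g_\alpha$. The position lies in $\mathbb R^d$, or on a flat torus, where $|r|$ is read as zero in all bounds. Throughout, I assume:

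1. $V_0\ge0$ is smooth, its derivatives grow at most polynomially, and $|r|^2+(1+|r|)|\nabla V_0|\le C(1+V_0)$.
2. The functions $g_\alpha$ and $G_\alpha\cdot G_\beta$ are smooth, with bounded derivatives of each order two or higher.
3. The fields $G_\alpha$ are linearly independent.

These conditions allow a quartic double-well landscape. The controls may be uniform fields, harmonic traps, quadrupoles, Gaussian tweezers or lattices.

The system starts in equilibrium at $\lambda=0$, with Hamiltonian $H_0=|p|^2/2+V_0$. After time $\tau$ the control equals a fixed $\Delta\lambda\ne0$, so $\Delta F=G\Delta\lambda$. A *protocol* is any piecewise continuous $\lambda(t)$ on $[0,\tau]$ together with finitely many delta functions. Its accumulated impulse is $\mu(t)=\int_{0^-}^t\lambda\,dt'$.

Write $\langle\cdot\rangle_0$ for the initial equilibrium average, $\langle\cdot\rangle_t$ for the average at time $t$, and $\|f\|^2=\langle|f|^2\rangle_0$. The first law gives the mean work

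$$
W=\langle H_0-\Delta\lambda\cdot g\rangle_{\tau^+}-\langle H_0\rangle_0+\xi\int_0^\tau\big(\langle|p|^2\rangle_t-dT\big)\,dt. \tag{2}
$$

The saved work is $W_{\rm s}=-\langle\Delta\lambda\cdot g\rangle_0-W$, and $W_{\rm s}^*$ is its supremum over protocols. In every limit below, $V_0$, $g$, $T>0$ and $\Delta\lambda$ are fixed.

*The short-time optimum at any friction*—A kinematic estimate suggests the answer. A kick $u\,\delta(t)$ adds momentum $G(r)u$, and the particle then coasts a distance $\tau Gu$. The opposite kick acts at the new position, so it leaves a momentum of about $-\tau\nabla|Gu|^2/2$. Adjusting the last kick removes only the part of this field that is a combination of control forces.

For a symmetric $k\times k$ matrix $M$, therefore, define $\nu_M\in\mathbb R^k$ and the *residual* $R_M(r)$ by

$$
U_M=\tfrac12\operatorname{tr}(MG^{\sf T}G),\qquad \nabla U_M=G\nu_M+R_M,\qquad\langle G^{\sf T}R_M\rangle_0=0. \tag{3}
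$$

With $\Gamma=\langle G^{\sf T}G\rangle_0$ and $b=\Gamma\Delta\lambda$, let

$$
\mathcal W=\max_{M\succeq0}\Big\{\tau\sqrt{b^{\sf T}Mb}-\xi\tau\operatorname{tr}(\Gamma M)-\frac{\tau^2}{2}\|R_M\|^2\Big\}. \tag{4}
$$

The matrix $M$ represents the time average of $\mu\mu^{\sf T}$. The three terms are the potential energy gained, the frictional loss and the unrecovered kinetic energy. The problem is concave, and its coefficients are static equilibrium averages. For $\xi>0$, rescaling $M$ by $\xi^2$ gives

$$
\mathcal W=\frac\tau\xi\,\Phi\Big(\frac{\tau}{\xi^3}\Big),\qquad
\Phi(s)=\max_{M\succeq0}\Big\{\sqrt{b^{\sf T}Mb}-\operatorname{tr}(\Gamma M)-\frac s2\|R_M\|^2\Big\}. \tag{5}
$$

The maximizers in (5) stay in a bounded set. Hence $\Phi$ is continuous, and it decreases to $\Phi(\infty)$, the same maximum restricted to $R_M=0$.

A maximizer of (4) also supplies a protocol. Let $j\le k$ be its rank, and write $M=LL^{\sf T}$ with $L$ of size $k\times j$. Choose an orthonormal basis $e_i$ of $\mathbb R^j$ with $e_i\cdot L^{\sf T}b=|L^{\sf T}b|/\sqrt j$, and set $u_i=\sqrt j\,Le_i$. Then $j^{-1}\sum_iu_iu_i^{\sf T}=M$ and $b\cdot u_i=\sqrt{b^{\sf T}Mb}$. The protocol is

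$$
\lambda(t)=\sum_{i=0}^{j}(u_{i+1}-u_i)\,\delta(t-i\tau/j),\qquad u_0=0,\quad u_{j+1}=\tau\nu_M. \tag{6}
$$

I call a protocol made only of kicks, the last at time $\tau$, a *train*.

Call the controls *obstructed* if $R_M\ne0$ for every nonzero $M\succeq0$. Call the transition *compensable* if $\Phi(\infty)>0$, that is, if some $M\succeq0$ has $R_M=0$ and $Mb\neq0$. When the controls are not obstructed, every $\Delta\lambda$ outside a proper subspace is compensable. For $k=1$ one of the two alternatives always holds.

**Theorem 1.** *Let $\tau/\xi\to0$, with $\xi>0$ otherwise varying arbitrarily. Suppose that (a) $\tau/\xi^{5/3}\to0$, or (b) the controls are obstructed, or (c) the transition is compensable. Then*

$$
W_{\rm s}^*=[1+o(1)]\,\frac\tau\xi\,\Phi\Big(\frac\tau{\xi^3}\Big). \tag{7}
$$

*For $\xi\le1$, the train (6), with at most $k+1$ kicks, attains this value in cases (a) and (b). In case (c) it is attained by repeating the pattern $u_1,\dots,u_j$ rapidly on top of the constant control $\nu_M$.*

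The Cauchy–Schwarz inequality gives $b^{\sf T}Mb\le\|\Delta F\|^2\operatorname{tr}(\Gamma M)$. It follows that $\Phi(0)=\|\Delta F\|^2/4$, with the unique maximizer $M=\Delta\lambda\Delta\lambda^{\sf T}/4$. Thus the result of Ref. [8] is the leading-order optimum over all protocols when $\tau\ll\min(\xi,\xi^3)$.

The kicks are also necessary in this regime. If $\xi\le1$ and $\tau/\xi^3\to0$, any protocols with $W_{\rm s}/W_{\rm s}^*\to1$ satisfy

$$
\frac1\tau\int_0^\tau|2\xi\mu(t)-\Delta\lambda|^2\,dt\to0. \tag{8}
$$

By uniqueness of the maximizer, $\Phi$ is constant exactly when $|\Delta F|^2$ is a linear combination of $1,g_1,\dots,g_k$. This holds for control of the centre or of an isotropic stiffness of a harmonic trap, in any landscape. It explains why the examples of Ref. [4] and the simulations of Ref. [8] show no residual. Otherwise the law of Ref. [8] already fails at $\tau\sim\xi^3$.

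*The two-thirds law*—For obstructed controls, define $K=\max b^{\sf T}Mb/\|R_M\|$ over nonzero $M\succeq0$.

**Theorem 2.** *For obstructed controls there is $\kappa>0$ such that, as $\tau\to0$ with $\tau/\xi^3\to\infty$ and $\tau\le\kappa\xi$,*

$$
W_{\rm s}^*=[1+o(1)]\;\frac32\Big(\frac{K\tau}{4}\Big)^{2/3}. \tag{9}
$$

Friction has dropped out, and the optimal kicks scale as $\tau^{-1/3}$.

Obstruction is common. For $k=d=1$, a vanishing residual means $g'g''=\nu g'$, which by continuity forces $g''$ to be constant. Every single anharmonic control in one dimension is therefore obstructed. So is every family of traceless quadratic potentials, as produced by quadrupole electrodes, because $U_M$ then has positive trace.

For example, take $V_0=(x^2+y^2)/2$, $g=(x^2-y^2)/2$ and $0<\Delta\lambda<1$. Equation (9) becomes $W_{\rm s}^*\simeq\frac32T(\Delta\lambda^4\tau^2/2)^{1/3}$. In the same system, for $0\le\xi\le\tau\le1$,

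$$
W_{\rm s}^*\ge T\big(2-\sqrt{1-\Delta\lambda}-\sqrt{1+\Delta\lambda}\big)-C\xi/\tau. \tag{10}
$$

As $\tau\to0$ at fixed $\tau/\xi$, the saved work thus vanishes if the ratio is small and stays positive if it is large. The condition $\tau\le\kappa\xi$ cannot be dropped in general.

For one natural class of controls, however, the law holds with no friction at all. Call the controls on $\mathbb R^d$, $d\ge2$, *orientational* if, outside some ball about the origin, each $g_\alpha$ depends only on $r/|r|$ and the $G_\alpha$ remain linearly independent. An example is a field acting on a dipole of fixed magnitude carried by a flexible bond, smoothed near zero bond length.

**Theorem 3.** *Let $\xi=0$, with Hamiltonian or Schrödinger dynamics starting from the corresponding Gibbs state. Suppose that $V_0$ has bounded derivatives of each order two or higher.*

*(i) For obstructed controls there is $\eta>0$ such that (9) holds, as $\tau\to0$, for the optimum over protocols with $\tau\int_0^\tau|\mu|^2dt\le\eta$.*

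*(ii) Orientational controls are obstructed, and for them (9) holds for the optimum over all protocols.*

Planck's constant enters only through the equilibrium position density used to compute $K$. Part (ii) shows that the discontinuity conjectured in Ref. [9] is absent for a whole class of controls. Any rapid reorientation produces a centrifugal impulse, which an orientational force cannot undo.

*Loading a lattice*—Several controls can cancel one another's residuals, much as multiple kicks correct aberrations in delta-kick cooling [15]. Consider a free particle on a circle, with $g=(\cos x,\sin x)$ and $\Delta\lambda=(A,0)$. The objective in (5) is

$$
\frac{|A|}2\sqrt{M_{11}}-\frac{M_{11}+M_{22}}2-\frac s{16}(M_{11}-M_{22})^2-\frac s4M_{12}^2 .
$$

Its maximizer has rank one for $s\le64/A^2$. Beyond this threshold,

$$
M=\operatorname{diag}\Big(\frac{A^2}{16},\ \frac{A^2}{16}-\frac4s\Big),\qquad\Phi(s)=\frac{A^2}{16}+\frac1s. \tag{11}
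$$

At $\tau=64\xi^3/A^2$ the train (6) therefore acquires a third kick. It acts at mid-protocol through $\sin x$, a potential absent at both ends. For large $s$ the saved work is half the prediction of Ref. [8].

With more controls, more kicks can be necessary.

**Theorem 4.** *For each $k\ge2$ there are $k$ controls on the circle, with $V_0=0$, that have the following property for every $\Delta\lambda\neq0$. Let $\tau/\xi^3\to\infty$ and $\tau/\xi\to0$. Any protocol whose impulses $\mu(t)$, $0<t<\tau$, do not span $\mathbb R^k$ satisfies*

$$
W_{\rm s}/W_{\rm s}^*\le C\,\xi/\tau^{1/3}\to0 .
$$

This applies to every train of $k$ kicks, so the number $k+1$ in Theorem 1 is sharp. A $\delta$-STEP within the control family has $\mu(t)=u+t\lambda^*$, which stays in a plane. For $k\ge3$, every such $\delta$-STEP saves a vanishing fraction of the optimum, however large its kicks and plateau.

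*Discussion*—Let $\omega$ be a characteristic frequency of the change in potential. Rapid driving extends to $\omega\tau\sim\xi/\omega$, but the two-kick law is universal only for $\omega\tau\ll(\xi/\omega)^3$. In a weakly damped system, such as a levitated particle, a wide range of durations lies between these scales. Equation (4) gives the saved work there, together with a protocol, from equilibrium averages alone.

The results are leading-order statements for unbounded affine controls. They do not cover control potentials of faster than quadratic growth, including the quartic example of Ref. [9], or quantum systems with friction. For transitions that are neither obstructed nor compensable, in the range $\xi^{5/3}\lesssim\tau\ll\xi$, I prove only that $\mathcal W$ is asymptotically attainable.

---

# Supplemental Material

Positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $V_0,g,T,\Delta\lambda$ and, in Section IV, on $\hbar$. Write $\|f\|_t^2=\langle|f|^2\rangle_t$, and $\nabla^2$ for the Hessian. The control forces grow at most linearly, so Gronwall's inequality applied to powers of $H_0$ shows that all moments are finite for every protocol.

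## I. The second law and a moving frame

Equation (2) gives

$$
W_{\rm s}=\int_0^\tau\langle\Delta F\cdot p\rangle_t\,dt-W_{\rm c}, \tag{S1}
$$

where $W_{\rm c}$ is the expression (2) with $\Delta\lambda$ replaced by zero.

I use the standard entropy balance for the Klein-Kramers equation [6,16]. The Gibbs entropy of the phase-space density $\Pi$ is unchanged by kicks, and between them it changes at the rate

$$
\xi\big(T\langle|\nabla_p\ln\Pi|^2\rangle_t-d\big). \tag{S2}
$$

With $D$ the relative entropy and $\Pi_0$ the equilibrium density, this yields

$$
W_{\rm c}=T\,D(\Pi_{\tau^+}\|\Pi_0)+\xi\int_0^\tau\|p+T\nabla_p\ln\Pi\|_t^2\,dt .
$$

Let $\bar p(r,t)$ be the mean momentum conditioned on position. It is also the conditional mean of $p+T\nabla_p\ln\Pi$. Moreover, a momentum distribution with mean $\bar p$ has relative entropy at least $|\bar p|^2/2T$ with respect to the Maxwellian. Therefore

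$$
W_{\rm c}\ge\xi\int_0^\tau\|\bar p\|_t^2\,dt+\tfrac12\|\bar p\|_{\tau^+}^2 . \tag{S3}
$$

The first term is the bound of Dechant and Sakurai [5]; see also Eq. (26) of Ref. [6].

Next I remove the kicks by a transformation of Goh type [17], used for the Schrödinger equation in Ref. [12]. Let $\mathcal F$ be the finite-dimensional span of the functions $g_\alpha$ and $G_\alpha\cdot G_\beta$. For $\phi\in\mathcal F$, the quantity $C\|\nabla\phi\|$ bounds $|\nabla\phi|/(1+|r|)$ and the derivatives of $\phi$ of orders two to four.

Take a piecewise $C^1$ path $\phi_t\in\mathcal F$ that starts at zero. Let it jump by $u\cdot g$ at each kick of strength $u$, and be continuous otherwise. Then $q=p-\nabla\phi_t(r)$ is continuous in time, $(r,q)$ starts in equilibrium, and

$$
\begin{aligned}
dr&=(q+\nabla\phi)\,dt,\\
dq&=-[\nabla V_0+\nabla^2\phi\,q+\nabla E+\xi q]\,dt+\sqrt{2\xi T}\,dB,\\
E&=\partial_t\phi+\tfrac12|\nabla\phi|^2+\xi\phi-\lambda\cdot g .
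\end{aligned} \tag{S4}
$$

The delta functions cancel in $E$. Itô's formula gives

$$
\frac d{dt}\langle H_0(r,q)\rangle_t=\langle X\rangle_t-\xi\big(\langle|q|^2\rangle_t-dT\big),\qquad
X=\nabla V_0\cdot\nabla\phi-q\cdot\nabla^2\phi\,q-q\cdot\nabla E. \tag{S5}
$$

## II. Upper bound on the saved work

Given any protocol, choose $\phi=\mu\cdot g$, so that $E=U_{\mu\mu^{\sf T}}+\xi\mu\cdot g$. For a time $t_1\le\tau$, define

$$
Q_t=\int_0^t\mu\mu^{\sf T}dt',\qquad N=\operatorname{tr}Q_{t_1},\qquad n=1+N,\qquad\ell=\tau+\sqrt{\tau N}.
$$

Then $\int_0^{t_1}|\mu|\,dt\le\ell$ and $\tau N\le\ell^2$. Note that $N$ need not be small. Outside Lemma 1, $t_1=\tau$ unless stated otherwise.

**Lemma 1.** *Let $0\le\xi\le1$, $\tau\le1$, $\tau N\le1$ and $t\le t_1$. Let $a(r)$ be smooth with $|\nabla a|\le C(1+|r|)$, and let $\psi\in\nabla\mathcal F$ with $\|\psi\|\le C$. Then*

$$
\langle|r|^2\rangle_t\le C,\qquad\langle H_0(r,q)\rangle_t\le Cn^2,\qquad\langle a\rangle_t=\langle a\rangle_0+O(\ell), \tag{S6}
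$$

$$
\langle\psi\cdot q\rangle_t=-\langle\psi\cdot\nabla U_{Q_t}\rangle_0+O(n\ell). \tag{S7}
$$

*Proof.* Let $\mathcal E=H_0(r,q)+n^2(1+|r|^2)$, so that $|q|(1+|r|)\le C\mathcal E/n$. By (S4) and (S5),

$$
\frac d{dt}\langle\mathcal E\rangle_t\le C\Big(n+|\mu|+\frac{|\mu|^2}n\Big)\langle\mathcal E\rangle_t .
$$

The bracket has integral at most $4$ over $[0,t_1]$. Hence $\langle\mathcal E\rangle_t\le Cn^2$, which gives the first two bounds.

It follows that $|d\langle a\rangle_t/dt|\le C(n+|\mu|)$. Since $\int_0^{t_1}(n+|\mu|)\,dt\le2\ell$, the third bound holds.

Finally, by (S4) and the first two bounds,

$$
\frac d{dt}\langle\psi\cdot q\rangle_t=-\langle\psi\cdot\nabla U_{\mu\mu^{\sf T}}\rangle_t+O\big(n(n+|\mu|)\big).
$$

By (S6), replacing the average on the right by its equilibrium value costs $O(\ell|\mu|^2)$. Integration gives (S7). ∎

**Lemma 2.** *There is $\eta>0$ such that, if $0\le\xi\le1$ and $\tau,\tau N\le\eta$, then with $Q=Q_\tau$,*

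$$
W_{\rm s}\le\int_0^\tau b\cdot\mu\,dt-\xi\operatorname{tr}(\Gamma Q)-\tfrac12\big(\|R_Q\|-Cn\ell\big)_+^2+C\ell(\ell+\xi N). \tag{S8}
$$

*Proof.* By Lemma 1, $J=\langle G^{\sf T}p\rangle_t$ equals $\Gamma\mu+O(\ell|\mu|+N+\ell)$. The first term of (S1) is therefore

$$
\int_0^\tau\Delta\lambda\cdot J\,dt=\int_0^\tau b\cdot\mu\,dt+O(\ell^2).
$$

Expanding $\|\bar p-G\mu\|_t^2\ge0$ gives $\|\bar p\|_t^2\ge2\mu\cdot J-\|G\mu\|_t^2$. Hence

$$
\int_0^\tau\|\bar p\|_t^2\,dt\ge\operatorname{tr}(\Gamma Q)-C\ell(N+\ell).
$$

For the terminal term, suppose $R_Q\neq0$ and let $\psi=-R_Q/\|R_Q\|$. By (3) and (S6), $\langle G^{\sf T}\psi\rangle_\tau=O(\ell)$ and $\langle G^{\sf T}G\rangle_\tau=\Gamma+O(\ell)$. For small $\eta$ there is thus a vector $z=O(\ell)$ such that $\psi'=\psi-Gz$ obeys $\langle G^{\sf T}\psi'\rangle_\tau=0$.

Whatever the final kick, $p-q$ is a combination of control forces. Therefore

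$$
\langle\psi'\cdot p\rangle_{\tau^+}=\langle\psi'\cdot q\rangle_\tau=\|R_Q\|+O(n\ell).
$$

Since $\|\psi'\|_\tau\le1+C\ell$ and $\|R_Q\|\le CN$, we obtain $\|\bar p\|_{\tau^+}\ge\|R_Q\|-Cn\ell$. Inserting these estimates in (S1) and (S3) proves the lemma. ∎

Friction forces every useful protocol into the range of Lemma 2.

**Lemma 3.** *For every sufficiently small $\eta$ there is $\kappa>0$ with the following property. If $\tau\le\kappa\xi$ and $W_{\rm s}\ge0$, then*

$$
W_{\rm s}\le\frac{\tau}{4\xi}\|\Delta F\|^2+C\frac{\tau^2}{\xi^2}. \tag{S9}
$$

*If also $\xi\le1$, then $\tau,\tau N\le\eta$, $N\le C\tau/\xi^2$ and $\ell\le C\tau/\xi$.*

*Proof.* Let $I=\int_0^\tau\|\bar p\|_t^2dt$ and $\sigma=\langle1+|r|^2\rangle_t^{1/2}$. Since $|\dot\sigma|\le\|\bar p\|_t$, we have $\sigma\le C+\sqrt{\tau I}$. Also $\|\Delta F\|_t\le C\sigma$. By (S1) and (S3),

$$
\xi I\le C\sqrt{\tau I}+C\tau I .
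$$

For small $\kappa$ this gives $I\le C\tau/\xi^2$.

The time derivative of $\|\Delta F\|_t^2$ is bounded by $C\sigma\|\bar p\|_t$, so $\|\Delta F\|_t^2=\|\Delta F\|^2+O(\tau/\xi)$. Now (S9) follows from $\Delta F\cdot\bar p-\xi|\bar p|^2\le|\Delta F|^2/4\xi$.

Let $\xi\le1$ and $\kappa\le\eta$, and take any $t_1$ with $\tau N\le\eta$. For $t\le t_1$, Lemma 1 gives

$$
\|\bar p\|_t\ge\|G\mu\|_t-\|q\|_t\ge c|\mu|-Cn .
$$

Hence $N\le C(I+\tau+\eta N)$. For small $\eta$,

$$
N\le C(I+\tau)\le C\tau/\xi^2 . \tag{S10}
$$

In particular $\tau N\le C\kappa^2$, which is strictly below $\eta$ for small $\kappa$. Since $N$ is continuous in $t_1$, the bound extends to $t_1=\tau$. ∎

We now show that $W_{\rm s}\le[1+o(1)]\mathcal W$. We may assume $W_{\rm s}\ge0$. Passing to subsequences lets us treat different ranges of $\xi$ separately.

For $\xi\ge1$ we have $\tau/\xi^3\to0$, and (S9) suffices.

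Let $\xi\le1$. Testing (4) with a small fixed multiple of $bb^{\sf T}$ gives $\mathcal W\ge c\tau$. Fix $0<\theta<1$. We use the inequalities

$$
\int_0^\tau b\cdot\mu\,dt\le\sqrt{\tau\,b^{\sf T}Qb},\qquad(x-y)_+^2\ge(1-\theta)x^2-\frac{y^2}\theta\quad(x,y\ge0).
$$

The substitution $Q=\tau M/(1-\theta)^2$ shows that

$$
\sqrt{\tau\,b^{\sf T}Qb}-(1-\theta)\Big[\xi\operatorname{tr}(\Gamma Q)+\tfrac12\|R_Q\|^2\Big]\le\frac{\mathcal W}{1-\theta}.
$$

Thus (S8) implies

$$
W_{\rm s}\le\frac{\mathcal W}{1-\theta}+\frac{Cn^2\ell^2}{\theta}+(C\ell-c\theta)\,\xi N. \tag{S11}
$$

*Case (a).* By Lemma 3, $\ell\to0$ and

$$
n^2\ell^2\le C\tau^2+C\tau N(1+N^2)\le C\tau^2+C\Big(\frac\tau\xi+\frac{\tau^3}{\xi^5}\Big)\xi N .
$$

The first term is $o(\mathcal W)$, and the second is eventually absorbed by $-c\theta\xi N$. Then let $\theta\to0$.

*Case (b).* This argument uses only $\tau\to0$, $\tau N\le\eta$, $0\le\xi\le1$ and $\|R_Q\|\ge cN$. For obstructed controls the last inequality holds by compactness. After reducing $\eta$, Eq. (S8) gives

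$$
0\le W_{\rm s}\le C\sqrt{\tau N}-cN^2+C\tau^2 .
$$

Consequently

$$
N\le C\tau^{1/3},\qquad\ell\le C\tau^{2/3},\qquad W_{\rm s}\le C\tau^{2/3}. \tag{S12}
$$

Then $n^2\ell^2=O(\tau^{4/3})=o(\mathcal W)$, and (S11) gives the claim. By Lemma 3, this covers the whole range $\tau\le\kappa\xi$ needed for Theorem 2.

*Case (c).* If $\tau\le\xi^2$, then $\tau^3/\xi^5\le\tau/\xi$ and case (a) applies. If $\tau>\xi^2$, then $\xi\to0$ and $\xi^3/\tau\to0$.

In that range, the matrices $\tilde M=\xi^2Q/\tau$ are bounded by Lemma 3. From (S8) and $W_{\rm s}\ge0$ we have $\|R_Q\|\le Cn\ell+C\sqrt{\tau/\xi}$. Hence

$$
\|R_{\tilde M}\|\le C\big(\xi+\tau/\xi+\sqrt{\xi^3/\tau}\big)\to0 .
$$

Every limit point of $\tilde M$ has zero residual. Dropping the squared term in (S8) gives $\limsup(\xi/\tau)W_{\rm s}\le\Phi(\infty)$. This suffices because $\Phi(s)\ge\Phi(\infty)>0$.

*Proof of (8).* Completing the square in (S8) gives

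$$
W_{\rm s}\le\frac\tau{4\xi}\|\Delta F\|^2-\frac c\xi\int_0^\tau|2\xi\mu-\Delta\lambda|^2dt+C\frac{\tau^2}{\xi^2}.
$$

Together with (7), this implies (8).

## III. Work saved by kick trains

**Lemma 4.** *For any $\xi\ge0$ and any frame $\phi_t$ as in Section I, put $\phi_{\rm f}=\phi_{\tau^+}$ and*

$$
w(t)=\|\nabla\phi_t\|+\sup_r\frac{|\nabla E_t|}{1+|r|},\qquad\epsilon=\int_0^\tau w\,dt .
$$

*If $\epsilon\le1$ and $\|\nabla\phi_{\rm f}\|\le1$, then*

$$
W_{\rm s}=\int_0^\tau\big(\langle\Delta F\cdot\nabla\phi\rangle_0-\xi\|\nabla\phi\|^2\big)dt-\tfrac12\|\nabla\phi_{\rm f}\|^2+O(\epsilon\Theta), \tag{S13}
$$

*where*

$$
\Theta=\epsilon+\|\nabla\phi_{\rm f}\|+\int_0^\tau\big(\|\Delta F-2\xi\nabla\phi\|+\xi\|\nabla\phi\|^2\big)dt .
$$

*Proof.* Substituting $p=q+\nabla\phi$ in (S1) and using (S5) gives the exact identity

$$
W_{\rm s}=\int_0^\tau\big\langle(\Delta F-2\xi\nabla\phi)\cdot q+\Delta F\cdot\nabla\phi-\xi|\nabla\phi|^2-X\big\rangle_t\,dt-\big\langle q\cdot\nabla\phi_{\rm f}+\tfrac12|\nabla\phi_{\rm f}|^2\big\rangle_\tau . \tag{S14}
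$$

Let $D_t$ be the relative entropy of the law of $(r,q)$ with respect to $\Pi_0$. The change of variables preserves volume, so (S2) and (S5) give

$$
T\dot D_t=\langle X\rangle_t-\xi\|q+T\nabla_q\ln\Pi\|_t^2\le\langle X\rangle_t .
$$

If $|a(r,q)|\le1+H_0$ and $|\theta|\le1/2T$, then $\ln\langle e^{\theta a}\rangle_0\le\theta\langle a\rangle_0+C\theta^2$. The Gibbs variational inequality $\theta\langle a\rangle_t\le D_t+\ln\langle e^{\theta a}\rangle_0$, optimized over $\theta$, yields the weighted Pinsker bound [18]

$$
|\langle a\rangle_t-\langle a\rangle_0|\le C\big(\sqrt{D_t}+D_t\big). \tag{S15}
$$

Integration by parts gives $\langle X\rangle_0=0$, and the assumptions give $|X|\le Cw(1+H_0)$. Thus $D_t\le C\int_0^tw(\sqrt D+D)\,dt'$. Gronwall's inequality gives $\sup D\le C\epsilon\sqrt{\sup D}$, so $\sqrt{D_t}\le C\epsilon$.

Now use (S15) to replace every average in (S14) by its equilibrium value. The terms linear in $q$ and the term $X$ average to zero, and the total error is $O(\epsilon\Theta)$. ∎

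*Two kicks.* Apply kicks $\pm\Delta\lambda/2\xi$ at the two ends and hold $\lambda=\Delta\lambda/2$ between them. With $\phi=\Delta\lambda\cdot g/2\xi$, we have $E=|\nabla\phi|^2/2$, $\phi_{\rm f}=0$ and $2\xi\nabla\phi=\Delta F$. Both $\epsilon$ and $\Theta$ are $O(\tau/\xi+\tau/\xi^2)$. When this is small,

$$
W_{\rm s}=\frac\tau{4\xi}\|\Delta F\|^2\big[1+O(\tau/\xi+\tau/\xi^3)\big].
$$

This completes the proof of Theorem 1 for $\xi\ge1$.

*General trains.* Let $0\le\xi\le1$, and let $M$ maximize (4). Stationarity under scalar multiplication of $M$ gives

$$
\mathcal W=\xi\tau\operatorname{tr}(\Gamma M)+\tfrac32\tau^2\|R_M\|^2 . \tag{S16}
$$

Put $N=\tau\operatorname{tr}M$ and $\ell=\tau+\sqrt{\tau N}$. Then $\xi N\le C\mathcal W$ and $\tau\|R_M\|\le\sqrt{\mathcal W}$. In each limit considered below, $\mathcal W$ and $\ell$ tend to zero.

Let $u(t)$ run $m$ times through $u_1,\dots,u_j$ in equal steps, and vanish outside $(0,\tau)$. We consider two protocols:

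- The train (6) has $m=1$ and $\lambda=\dot u+\tau\nu_M\delta(t-\tau)$. For it, set $y_t=\int_0^tU_{uu^{\sf T}}\,dt'$.
- The repeated pattern has $\lambda=\dot u+\nu_M$. For it, set $y_t=\int_0^t(U_{uu^{\sf T}}-\nu_M\cdot g)\,dt'$.

In both cases choose $\phi=u\cdot g-y_t$ for $0<t<\tau$. Then

$$
E=-Gu\cdot\nabla y+\tfrac12|\nabla y|^2+\xi\phi,\qquad\nabla\phi_{\rm f}=-\tau R_M .
$$

Let $Y=\sup_t\|\nabla y_t\|$, so that $Y\le CN$. For the repeated pattern each cycle adds $\tau R_M/m$ to $\nabla y$, and therefore also $Y\le\tau\|R_M\|+CN/m$.

We have $w\le C(|u|+Y)(1+Y)$. Hence $\epsilon\le C\epsilon_1$, where $\epsilon_1=\ell(1+Y)$. The explicit terms of (S13) equal $\mathcal W+O(\tau N+\xi N\ell)$, and $\Theta\le C(\epsilon_1+\sqrt{\mathcal W})$. For small $\epsilon_1$ it follows that

$$
W_{\rm s}=\mathcal W+O\big(\epsilon_1^2+\epsilon_1\sqrt{\mathcal W}\big).
$$

It remains to check that $\epsilon_1^2=o(\mathcal W)$.

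Suppose $\tau/\xi\to0$. From $c\tau\le\mathcal W\le C\tau/\xi$ we get $\ell^2\le C(\tau/\xi)\mathcal W$ and $N\le C\tau/\xi^2$. For the train (6),

$$
\epsilon_1^2\le C\big(\tau/\xi+\tau^3/\xi^5\big)\mathcal W,
$$

which settles case (a). For the repeated pattern, any $m\ge N$ makes $Y$ bounded. This settles case (c), and shows that $\mathcal W$ is asymptotically attainable for every $\Delta\lambda$.

Suppose instead that the controls are obstructed and $\tau\to0$, with any $0\le\xi\le1$. Rescaling $M$ by $\tau^{2/3}$ gives

$$
\mathcal W=\tau^{2/3}\max_{M\succeq0}\Big\{\sqrt{b^{\sf T}Mb}-\frac\xi{\tau^{1/3}}\operatorname{tr}(\Gamma M)-\tfrac12\|R_M\|^2\Big\}. \tag{S17}
$$

The maximizers in (S17) are uniformly bounded, so $\mathcal W\le C\tau^{2/3}$. By (S16) and obstruction, $N\le C\tau^{1/3}$. For the train (6) we then have $\epsilon_1^2=O(\tau^{4/3})=o(\mathcal W)$. This settles case (b) and completes Theorem 1.

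As $\xi/\tau^{1/3}\to0$, the maximum in (S17) tends to

$$
\max_{x\ge0}\big(\sqrt{Kx}-x^2/2\big)=\tfrac32(K/4)^{2/3}.
$$

Together with case (b) of Section II, this proves Theorem 2. Both arguments allow $\xi=0$, and the train has $\tau N\to0$. They therefore also prove the classical case of Theorem 3(i).

## IV. Isolated classical and quantum systems

*Quantum dynamics.* Now $\xi=0$, the initial state is $e^{-H_0/T}/Z$, and a kick is the unitary $e^{iu\cdot g/\hbar}$. For potentials with bounded derivatives of each order two or higher, the evolution preserves finiteness of all moments of $r$ and $p$ [19]. The commutators below are therefore legitimate.

The change to $q$ is a unitary conjugation, after which the Hamiltonian is $H_0+q\cdot\nabla\phi+E$. Products linear in $q$ are symmetrized. Pointwise bounds become inequalities between quadratic forms, by Cauchy–Schwarz. Three steps of the classical proof need comment.

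First, for any smooth $\chi(r)$,

$$
\frac i\hbar\Big[\tfrac12|q|^2,\ q\cdot\nabla\chi\Big]=q\cdot\nabla^2\chi\,q-\frac{\hbar^2}4\triangle^2\chi,
$$

where $\triangle$ is the Laplacian. All other commutators used in (S5) and Lemma 1 have their classical form. For $\chi\in\mathcal F$ the extra term is bounded by $C\|\nabla\chi\|$, and it fits within the existing errors.

Second, at $\xi=0$, Lemma 2 uses (S3) only through

$$
W_{\rm c}\ge\frac{\langle\psi'\cdot p\rangle_{\tau^+}^2}{2\|\psi'\|_\tau^2},
$$

with $\psi'$ a gradient. An additional kick $-x\psi'$ is unitary and changes $\langle H_0\rangle$ by $-x\langle\psi'\cdot p\rangle_{\tau^+}+x^2\|\psi'\|_\tau^2/2$. No unitary lowers the energy of a Gibbs state. Optimizing over $x$ gives the inequality.

Third, in Lemma 4 the quantum relative entropy obeys $TD_t=\int_0^t\langle X\rangle_{t'}\,dt'$. Both $X$ and $q\cdot\nabla\chi$ are commutators with $H_0$, so their equilibrium means vanish. The Gibbs variational inequality gives (S15) once we know that

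$$
Z^{-1}\operatorname{tr}e^{-H_0/T+\theta a}\le1+\theta\langle a\rangle_0+C\theta^2
$$

for real $|\theta|\le1/4T$ and $\pm a\le1+H_0$.

To see this, compress $H_0$ and $a$ to finitely many eigenvectors of $H_0$. For Hermitian matrices, $|\operatorname{tr}e^{A+iB}|\le\operatorname{tr}e^A$. The trace is therefore an entire function of $\theta$, bounded by $\operatorname{tr}e^{(1-H_0)/2T}$ on the disc $|\theta|\le1/2T$. Cauchy's estimate bounds its second-order Taylor remainder uniformly. The min–max principle then removes the compression.

With these changes, Sections II and III prove the quantum case of Theorem 3(i).

*Orientational controls.* The following argument applies to both dynamics. Let $r_0>0$ be the radius of the ball in the definition. Take $\chi=f(|r|)$, where $f$ is smooth and convex, $f=0$ on $[0,r_0]$, $f'>0$ beyond $r_0$, and $f'=1$ at large radius. Then

$$
G^{\sf T}\nabla\chi=0,\qquad\nabla^2\chi\succeq0,\qquad
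\Gamma_\chi:=\langle G^{\sf T}\nabla^2\chi\,G\rangle_0=\Big\langle\frac{f'}{|r|}G^{\sf T}G\Big\rangle_0\succ0 .
$$

Differentiating the first identity along the control forces gives $\langle\nabla\chi\cdot R_M\rangle_0=-\operatorname{tr}(\Gamma_\chi M)$. The controls are therefore obstructed.

Now take any protocol with $W_{\rm s}\ge0$. Put $h=\langle\chi\rangle_t$ and $\mathcal V=\langle p\cdot\nabla^2\chi\,p\rangle_t\ge0$. The control does not act on $\dot h=\langle\nabla\chi\cdot p\rangle_t$, even during kicks. Since $|\nabla\chi\cdot\nabla V_0|\le C(1+\chi)$, the virial identity gives

$$
\ddot h\ge\mathcal V-C(1+h). \tag{S18}
$$

The functions $g_\alpha$ are bounded, so $W_{\rm s}\ge0$ implies $\langle H_0\rangle_{\tau^+}\le C$. Thus $h$ and $|\dot h|$ are bounded at both ends. By (S18),

$$
\max h\le C+C\tau^2(1+\max h),
$$

so $h\le C$ throughout when $\tau$ is small. Integrating (S18) gives $\int_0^\tau\mathcal V\,dt\le C$.

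On any interval $[0,t_1]$ with $\tau N\le\eta$, Lemma 1 and $\Gamma_\chi\succ0$ give $\sqrt{\mathcal V}\ge c|\mu|-Cn$. As in (S10), it follows that $N\le C$, after reducing $\eta$ if necessary. For small $\tau$, continuity in $t_1$ extends this to $t_1=\tau$.

Every protocol with $W_{\rm s}\ge0$ therefore satisfies the restriction in part (i). This proves Theorem 3(ii).

## V. Two examples

*A system that needs $k+1$ kicks.* On the circle, set $\vartheta_i=5^{i-1}x$ for $1\le i<k$, and define

$$
G_\alpha=\cos\vartheta_1\cdots\cos\vartheta_{\alpha-1}\sin\vartheta_\alpha\quad(\alpha<k),\qquad
G_k=\cos\vartheta_1\cdots\cos\vartheta_{k-1}.
$$

With independent angles, these functions parametrize the unit sphere of $\mathbb R^k$. A polynomial of degree at most two in them contains only Fourier modes $\sum_im_i\vartheta_i$ with $|m_i|\le2$. Distinct modes have distinct frequencies $\sum_im_i5^{i-1}$ in $x$. Such a polynomial therefore vanishes for all $x$ only if it vanishes on the sphere. In particular, the $G_\alpha$ are linearly independent.

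Every mode of $G_\alpha$ has $m_1=\pm1$, so $G_\alpha$ has a periodic primitive $g_\alpha$. Every mode of $U_M$ has even $m_1$. For $V_0=0$ it follows that $R_M=U_M'$. This vanishes exactly when the quadratic form $M$ is constant on the sphere, that is, when $M$ is a multiple of the identity.

Since $\operatorname{tr}\Gamma=1$, we find $\Phi(\infty)=|b|^2/4>0$. Theorem 1(c) gives $W_{\rm s}^*\ge c\tau/\xi$.

On the other hand, if the impulses $\mu(t)$ do not span $\mathbb R^k$, then $Q$ is singular. By compactness, $\|R_Q\|\ge c\operatorname{tr}Q$ for all singular $Q\succeq0$. Lemma 3 and (S12) then give $W_{\rm s}\le C\tau^{2/3}$. This proves Theorem 4.

*The quadrupole at $\tau\gg\xi$.* Take $\lambda=\dot u+\nu(t)$, where $u$ alternates rapidly between $\pm v(t)$ and vanishes outside $(0,\tau)$. Here $v$ and $\nu$ are piecewise constant. With $\phi=ug$, Eq. (S4) is linear.

Let the switching frequency tend to infinity at fixed $\tau$ and $\xi$. Then $u\to0$ weakly while $u^2=v^2$. The second moments converge uniformly to those of two damped oscillators with stiffnesses $1+v^2\mp\nu$. The heat contains the additional term $\xi\int v^2\langle|r|^2\rangle_t\,dt$. Any pair of piecewise constant stiffnesses of at least one is thus available.

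For an axis with final stiffness $k_{\rm f}=1\mp\Delta\lambda$, apply a quarter period at frequency $\Omega_1$ followed by a quarter period at $\Omega_2$, where

$$
\frac\pi2\Big(\frac1{\Omega_1}+\frac1{\Omega_2}\Big)=\tau,\qquad\frac{\Omega_1}{\Omega_2}=k_{\rm f}^{-1/4}.
$$

Both frequencies are of order $1/\tau$ and exceed one. Without friction, this maps $(x,q)$ to $-(k_{\rm f}^{-1/4}x,\ k_{\rm f}^{1/4}q)$. The final energy of that axis is $T\sqrt{k_{\rm f}}$.

In the variables $(r,\tau q)$ and time $t/\tau$, the equations have bounded coefficients, and friction is a perturbation of size $\xi\tau$. Friction and noise therefore change the final energy by $O(\xi)$, and the heat is $O(\xi/\tau)$. A sudden switch leaves total energy $2T$. Subtracting gives (10).
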